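# Cooperative Learning of a Task with Stubborn Agents and Local Observations

Claude

*Autonomous unpublished manuscript*

**Abstract.** De Pasquale and Valcher introduced a model in which the expertise levels and the mutual appraisals of a team evolve together. They proved that all agents approach the best initial level, provided that no agent is stubborn and everyone observes everyone. We remove both hypotheses. For any set of stubborn agents, any fixed weighted directed observation graph and any positive initial expertise, the model converges exponentially. We determine the closure of the set of limits obtained by varying the prejudices and perception coefficients of the non-stubborn agents. The whole team approaches the best initial level if and only if every agent observes, directly or indirectly, an agent who starts at that level. In this case we find the exact rate. Finally, if the non-stubborn agents observe everyone with equal weights, $k$ agents start at the best level and $s$ are stubborn, then the limit of each non-stubborn agent is at least $2/(1+\sqrt{1+s/k})$ times the best level. This bound is attained.

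## I. Introduction

People who work together learn from one another, and what they learn depends on whom they regard as competent. Transactive Memory System theory [12] describes this interplay between skills and appraisals. In a real team some members never revise their view of their colleagues, and most see only a few of them at work. It is natural to ask how much of the team's knowledge is passed on in these circumstances.

Several dynamical models of appraisal are available. In Mei et al. [9] appraisal networks are used to explain collective learning along a sequence of tasks. In Huang et al. [6] appraisals and workload assignments evolve together. In Askarisichani et al. [1] the evolution of interpersonal influence is related to expertise and confidence.

The closest work is De Pasquale and Valcher [2], where the skills themselves evolve. An agent is called *stubborn* there if its appraisals never change; it may still learn. The main result, [2, Theorem 7], assumes that nobody is stubborn and that information is full. It states that the appraisals become uniform and all expertise levels tend to the largest initial one. No rate is given. For teams in which everybody is stubborn, [2] proves consensus in the irreducible case and gives bounds otherwise. Two problems are left open: mixed teams and incomplete information. We know of no later solution of either.

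In DeGroot averaging [3], agreement is governed by reachability in a graph [11]. In Manfredi and Angeli [7] graph conditions are obtained for monotone networks with unilateral interactions, and in [8] a criterion for exponential consensus is given for non-monotone continuous-time networks. These results concern agreement. A mixed team need not agree, its update map is not order preserving, and its limit can depend on the transient.

This paper addresses both open problems, with incomplete information described by a fixed observation graph. The main result, Theorem 6, gives exponential convergence, the closure of the set of possible limits, and a necessary and sufficient condition for everybody to learn the task at the best level. Section IV determines the speed under that condition, including the leading term of the error in the setting of [2, Theorem 7]. Section V gives the sharp bound on the loss caused by stubborn agents under full information.

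**Notation.** We set $\mathcal V=\{1,\dots,N\}$ and $r^+=\max\{r,0\}$. The all-ones vector is $\mathbf 1$, and $\|\cdot\|$ is the maximum norm. Inequalities, maxima and minima of vectors and matrices are entrywise. For $\mathcal C\subseteq\mathcal V$, $\mathbf x_{\mathcal C}$ is the corresponding subvector of $\mathbf x$. The spectral radius of $B$ is $\rho(B)$.

## II. The Cooperative Learning Model with Local Observations

Let $A=[a_{ij}]$ be a row stochastic $N\times N$ matrix. Agent $i$ *observes* the agents in $\mathcal N_i=\{j:a_{ij}>0\}$, and we write $\hat x_i=\max_{j\in\mathcal N_i}x_j$. A *chain* is a sequence $i_0,\dots,i_n$, $n\ge0$, in which each agent observes the next.

Let $y_i(t)$ be the expertise of agent $i$ and $m_{ij}(t)$ its appraisal of agent $j$. Set

$$\mathbf p(t)=M(t)\mathbf y(t),\qquad u_{ij}(\mathbf x)=\frac{a_{ij}x_j}{\sum_h a_{ih}x_h}.$$

The model is

$$m_{ij}(t+1)=(1-\lambda_i)m_{ij}(t)+\lambda_i u_{ij}(\mathbf y(t)),\tag{1}$$

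$$y_i(t+1)=y_i(t)+\ell_i\,(p_i(t)-y_i(t))^+.\tag{2}$$

Here $\lambda_i\in[0,1]$ is the *perception coefficient*, $\ell_i\in(0,1]$ is the *learning coefficient*, and $L=\operatorname{diag}(\ell_i)$. Row $i$ of $M(0)$ is the *prejudice* of agent $i$. The stubborn agents form the set $\mathcal S=\{i:\lambda_i=0\}$, and the others form $\mathcal O$. We put $\alpha=\max_i y_i(0)$ and call the members of $\mathcal K=\{i:y_i(0)=\alpha\}$ *experts*.

The following is in force throughout.

**Assumption 1** [*Initial data*]. We have $\mathbf y(0)\in(0,1]^N$, the matrix $M(0)$ is row stochastic, and $m_{ij}(0)=0$ for $j\notin\mathcal N_i$. For $i\in\mathcal S$, the $i$-th rows of $A$ and $M(0)$ coincide.

The last requirement is only a convention, since those rows of $A$ do not affect (1). We speak of *full information* when $a_{ij}=1/N$ for all $i\in\mathcal O$ and $j\in\mathcal V$. This is exactly the model of [2], with arbitrary perception coefficients.

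Let $\bar M(\mathbf x)$ have entries $a_{ij}$ for $i\in\mathcal S$ and $u_{ij}(\mathbf x)$ for $i\in\mathcal O$. Let $f(\mathbf x)=\bar M(\mathbf x)\mathbf x$, so that

$$f_i(\mathbf x)=(A\mathbf x)_i\quad(i\in\mathcal S),\qquad f_i(\mathbf x)=\frac{\sum_j a_{ij}x_j^2}{\sum_j a_{ij}x_j}\quad(i\in\mathcal O).$$

For positive $\mathbf x$, $f_i(\mathbf x)$ is an average of the $x_j$, $j\in\mathcal N_i$, with positive weights. The Cauchy–Schwarz inequality gives $f(\mathbf x)\ge A\mathbf x$.

Part i) of the next lemma extends [2, Proposition 1 and Lemma 2].

**Lemma 1.** For every $t\ge0$:

i) $M(t)$ is row stochastic, its $i$-th row is supported in $\mathcal N_i$, and
$$\mathbf y(t)\le\mathbf y(t+1)\le\max\{\mathbf y(t),\mathbf p(t)\}\le\alpha\mathbf 1;$$

ii) $p_i(t+1)\ge(1-\lambda_i)p_i(t)+\lambda_i f_i(\mathbf y(t))$ for $i\in\mathcal O$.

*Proof.* Part i) follows by induction. Equation (1) takes convex combinations of stochastic rows supported in $\mathcal N_i$, and $y_i(t+1)$ is a convex combination of $y_i(t)$ and $\max\{y_i(t),p_i(t)\}$. For ii), use $\mathbf p(t+1)\ge M(t+1)\mathbf y(t)$ and substitute (1). $\square$

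## III. Equilibria and Asymptotic Behavior when Any Set of Agents Is Stubborn

Given the stubborn rows, the equilibria of (1)–(2) are the pairs $(\bar M(\mathbf w),\mathbf w)$ with $f(\mathbf w)\le\mathbf w$. To single out those compatible with $\mathbf y(0)$, call a vector $\mathbf w\ge\mathbf y(0)$ *traceable* if:

- **(C1)** $w_i\le\max\{y_i(0),(A\mathbf w)_i\}$ for every $i\in\mathcal S$;
- **(C2)** every agent starts a chain along which $\mathbf w$ is nondecreasing and whose last agent $j$ has $w_j=y_j(0)$.

Thus every level can be traced to somebody who was at least that skilled from the start. The vector $\mathbf y(0)$ is itself traceable. Define

$$\mathcal E=\{\mathbf w:\ \mathbf w\text{ is traceable and } f(\mathbf w)\le\mathbf w\}.$$

This set depends only on $A$, $\mathcal S$ and $\mathbf y(0)$. Condition (C2) implies $\mathbf w\le\alpha\mathbf 1$. It is a closed condition, because only the finitely many chains without repetitions need be considered. Hence $\mathcal E$ is compact.

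**Proposition 2.** The sequence $(M(t),\mathbf y(t))$ converges to $(\bar M(\bar{\mathbf y}),\bar{\mathbf y})$ for some $\bar{\mathbf y}\in\mathcal E$.

*Proof.* By Lemma 1 and Lemma 12 in the Appendix, $\mathbf y(t)$ has a traceable limit $\bar{\mathbf y}$. For $i\in\mathcal O$, (1) is a stable linear recursion with a convergent input, so $m_{ij}(t)\to u_{ij}(\bar{\mathbf y})$. Hence $\mathbf p(t)\to f(\bar{\mathbf y})$. Passing to the limit in (2) gives $f(\bar{\mathbf y})\le\bar{\mathbf y}$. $\square$

We next show that convergence is exponential, whether or not the agents agree in the limit. For $i\in\mathcal O$, the partial derivatives of $f_i$ can have either sign. However, their positive parts sum to less than one wherever the observed agents disagree (Lemma 13). Since $\mathbf y(t)$ approaches its limit from below, this one-sided bound suffices. We then propagate the contraction along chains, as is customary in consensus theory (see, e.g., [10], [11]).

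**Proposition 3.** The convergence in Proposition 2 is exponential.

*Proof.* Write $\mathbf w=\bar{\mathbf y}$ and $\mathbf d(t)=\mathbf w-\mathbf y(t)$, which is nonnegative and nonincreasing. With $g_i(t)=w_i-p_i(t)$, equation (2) gives

$$d_i(t+1)\le(1-\ell_i)d_i(t)+\ell_i g_i(t).\tag{3}$$

Let $\mathcal Z$ be the set of agents with $d_i(t)=0$ for all large $t$. If $f_i(\mathbf w)<w_i$, then eventually $p_i(t)<y_i(t)$, so $y_i(t)$ is eventually constant and $i\in\mathcal Z$. Therefore $f_i(\mathbf w)=w_i$ outside $\mathcal Z$.

Let $\mathcal G$ consist of the $i\in\mathcal O\setminus\mathcal Z$ for which $\mathbf w$ is not constant on $\mathcal N_i$, and let $\mathcal R=\mathcal V\setminus(\mathcal Z\cup\mathcal G)$. For $i\in\mathcal R$, either $i$ is stubborn or $\mathbf w$ is constant on $\mathcal N_i$. In both cases $(M(t)\mathbf w)_i=f_i(\mathbf w)=w_i$, and so

$$g_i(t)=\sum_j m_{ij}(t)d_j(t),\qquad i\in\mathcal R.\tag{4}$$

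By Lemma 1 ii) and Lemma 13 i), there are $\theta\in(0,1)$ and $t_1$ such that

$$g_i(t+1)\le(1-\lambda_i)g_i(t)+\lambda_i\theta\|\mathbf d(t)\|,\qquad i\in\mathcal G,\ t\ge t_1.\tag{5}$$

The entries $m_{ij}(t)$ with $j\in\mathcal N_i$ have positive limits. We can therefore enlarge $t_1$ and choose $\kappa\in(0,1)$ so that, for $t\ge t_1$:

- $d_i(t)=0$ for $i\in\mathcal Z$;
- $\ell_i m_{ij}(t)\ge\kappa$ for all $i$ and $j\in\mathcal N_i$, and in particular $\ell_i\ge\kappa$;
- $\lambda_i(1-\theta)\ge\kappa$ for $i\in\mathcal G$.

Let $\Delta(t)$ be the largest of $\|\mathbf d(t)\|$ and the $g_i(t)$, $i\in\mathcal G$. By (5), it is nonincreasing for $t\ge t_1$. Fix $t\ge t_1$ and put $\Delta=\Delta(t)$.

For $i\in\mathcal G$, (5) yields $g_i(\tau)\le(1-\kappa)\Delta$ for $\tau\ge t+1$. Then (3) yields $d_i(\tau)\le(1-\kappa^2)\Delta$ for $\tau\ge t+2$. The latter bound also holds on $\mathcal Z$.

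For $i\in\mathcal R$, $j\in\mathcal N_i$ and $\tau\ge t$, (3) and (4) give

$$d_j(\tau)\le(1-\kappa^n)\Delta\quad\Longrightarrow\quad d_i(\tau+1)\le(1-\kappa^{n+1})\Delta.$$

By (C2), every agent starts a chain of at most $N-1$ steps that ends in $\mathcal Z$. Cut this chain at its first agent in $\mathcal Z\cup\mathcal G$ and apply the implication backwards along it. We obtain

$$\Delta(t+N+1)\le(1-\kappa^{N+1})\Delta(t).$$

So $\mathbf d(t)$ decays exponentially. Finally, $u_{ij}$ is Lipschitz on $\{\mathbf x:\mathbf y(0)\le\mathbf x\le\alpha\mathbf 1\}$. For $i\in\mathcal O$, the difference $m_{ij}(t)-u_{ij}(\mathbf w)$ thus obeys a stable linear recursion with an exponentially decaying input, and it decays exponentially too. $\square$

The next result is a converse to Proposition 2.

**Proposition 4.** Fix $A$, $\mathcal S$, $L$ and $\mathbf y(0)$. For every $\mathbf w\in\mathcal E$ and $\varepsilon>0$ there are $M(0)$ satisfying Assumption 1 and $\lambda^*\in(0,1]$ such that $\|\bar{\mathbf y}-\mathbf w\|\le\varepsilon$ whenever $0<\lambda_i\le\lambda^*$ for all $i\in\mathcal O$.

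*Proof.* *Step 1: perturbing the target.* We show that $\mathbf w$ can be approximated by points of $\mathcal E$ at which every $i\in\mathcal O$ is of one of two types:

$$\text{(a)}\ \ w_i\ge\hat w_i,\qquad\qquad\text{(b)}\ \ f_i(\mathbf w)<w_i<\hat w_i.$$

Fix $\delta>0$ and let $\mathcal B=\{\mathbf x:\mathbf w\le\mathbf x\le\mathbf w+\delta\mathbf 1\}$. For $\eta\in(0,1)$, set $f_i^\eta=f_i$ for $i\in\mathcal S$, and

$$f^\eta_i(\mathbf x)=(1-\eta)f_i(\mathbf x)+\eta\hat x_i,\qquad i\in\mathcal O.$$

For small $\eta$ we have $f_i^\eta(\mathbf x)\le f_i(\mathbf w)+\delta\le w_i+\delta$ on $\mathcal B$. This is immediate if $i\in\mathcal S$ or if $\mathbf w$ is constant on $\mathcal N_i$. Otherwise it follows from Lemma 13 ii) and the compactness of $\mathcal B$.

The iteration $\mathbf x(t+1)=\max\{\mathbf x(t),f^\eta(\mathbf x(t))\}$ with $\mathbf x(0)=\mathbf w$ therefore stays in $\mathcal B$. Its limit $\mathbf w'$ is traceable by Lemma 12, and $\mathbf w'\ge f^\eta(\mathbf w')\ge f(\mathbf w')$. Thus $\mathbf w'\in\mathcal E$. If $i\in\mathcal O$ and $w_i'<\hat w'_i$, then $w'_i>(1-\eta)f_i(\mathbf w')+\eta w_i'$, so $i$ is of type (b) at $\mathbf w'$.

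Since $\delta$ is arbitrary, we may assume from now on that every $i\in\mathcal O$ is of type (a) or (b) at $\mathbf w$.

*Step 2: choosing the prejudices.* Define a row stochastic matrix $Q$ as follows.

- For $i\in\mathcal S$, row $i$ is that of $A$.
- For type (a), row $i$ is uniform on the maximizers of $\mathbf w$ in $\mathcal N_i$.
- For type (b), row $i$ is the convex combination of that uniform row and $(u_{ij}(\mathbf w))_j$ for which $(Q\mathbf w)_i=w_i$. Both coefficients are positive, so its support is $\mathcal N_i$.

Then $Q\mathbf w\le\mathbf w$, and $q_{ij}>0$ whenever $j\in\mathcal N_i$ and $w_j\ge w_i$. Moreover, $w_i>y_i(0)$ implies $(Q\mathbf w)_i=w_i$. For stubborn agents this follows from (C1). For type (a), (C2) forces $w_i=\hat w_i$. For type (b) it holds by construction.

Let $\mathbf y^0(t)$ be generated by (2) from $\mathbf y(0)$ with $M(t)\equiv Q$. It is nondecreasing and, by induction, bounded by $\mathbf w$. Its limit $\mathbf v$ satisfies $\mathbf v\ge Q\mathbf v$. Lemma 14 with $\mathcal F=\mathcal V$ then gives $\mathbf v=\mathbf w$.

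*Step 3: letting the prejudices fade.* Take $M(0)=Q$. By the strict inequality $f_i(\mathbf w)<w_i$, we can choose $0<\delta\le\min\{\varepsilon,1\}$ such that every agent of type (b) satisfies

$$\sum_j u_{ij}(\mathbf x)(w_j+\delta)<w_i\quad\text{if }\mathbf x\ge\mathbf y(0)\text{ and }\|\mathbf x-\mathbf w\|\le\delta.\tag{6}$$

Put $b_j=w_j+\delta\sqrt{w_j}$, so that $\mathbf w\le\mathbf b\le\mathbf w+\delta\mathbf 1\le2\cdot\mathbf 1$. The function $r\mapsto r+\delta\sqrt r$ is increasing and strictly concave. Hence $(M(t)\mathbf b)_i\le b_i$ for all $t$ if $i\in\mathcal S$, by Jensen's inequality. The same holds for type (a), because $\hat b_i\le b_i$.

For type (b), $\mathbf w$ is not constant on $\mathcal N_i$, so Jensen's inequality is strict. There is thus $\sigma>0$ with $(Q\mathbf b)_i\le b_i-\sigma$ for all such $i$.

Choose $T\ge1$ with $\|\mathbf y^0(T)-\mathbf w\|<\delta$. The vector $\mathbf y(T)$ depends continuously on the $\lambda_i$ and equals $\mathbf y^0(T)$ when they vanish. So there is a positive $\lambda^*\le\min\{1,\sigma/(2T)\}$ such that $\mathbf y(T)\ge\mathbf w-\delta\mathbf 1$ whenever all $\lambda_i\le\lambda^*$.

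For such coefficients we prove by induction that

$$\mathbf y(t)\le\mathbf b,\qquad M(t)\mathbf b\le\mathbf b.$$

Both hold at $t=0$. If they hold at time $t$, then $\mathbf y(t+1)\le\mathbf b$ by Lemma 1 i). Only the rows of type (b) remain, and for them

$$(M(t+1)\mathbf b)_i=(1-\lambda_i)(M(t)\mathbf b)_i+\lambda_i\sum_j u_{ij}(\mathbf y(t))b_j.$$

This quantity grows by at most $2\lambda^*$ per step. So for $t<T$ it is at most $b_i-\sigma+2\lambda^*T\le b_i$. For $t\ge T$ we have $\|\mathbf y(t)-\mathbf w\|\le\delta$, and (6) shows that the last sum is below $b_i$. This completes the induction.

Hence $\mathbf w-\delta\mathbf 1\le\bar{\mathbf y}\le\mathbf w+\delta\mathbf 1$. $\square$

An *echo chamber* is a nonempty set $\mathcal C$ of agents that contains no expert and satisfies $\mathcal N_i\subseteq\mathcal C$ for all $i\in\mathcal C$. There is no echo chamber exactly when every agent starts a chain ending at an expert.

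**Proposition 5.** If there is no echo chamber, then $\mathcal E=\{\alpha\mathbf 1\}$. Otherwise $\mathcal E$ contains no multiple of $\mathbf 1$.

*Proof.* The set $\mathcal E$ is nonempty by Proposition 2. Let $\mathbf w\in\mathcal E$. Since $w_i\ge f_i(\mathbf w)$, a minimizer of $\mathbf w$ observes only minimizers. If there is no echo chamber, some minimizer must be an expert, and so $\mathbf w=\alpha\mathbf 1$.

If there is an echo chamber, no chain leaves it. By (C2) its members have $w_i<\alpha$, while experts have $w_i=\alpha$. $\square$

Collecting Propositions 2–5, and noting that $\bar M(\alpha\mathbf 1)=A$, we obtain the main result.

**Theorem 6.** Let the observation matrix $A$ and the set $\mathcal S$ be arbitrary, and let Assumption 1 hold.

i) The sequence $(M(t),\mathbf y(t))$ converges to $(\bar M(\bar{\mathbf y}),\bar{\mathbf y})$ with $\bar{\mathbf y}\in\mathcal E$. The convergence is exponential, with constants that may depend on the trajectory.

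ii) Fix $A$, $\mathcal S$, $L$ and $\mathbf y(0)$. Let the prejudices and the coefficients $\lambda_i\in(0,1]$ of the non-stubborn agents vary. The closure of the set of resulting limits $\bar{\mathbf y}$ is exactly $\mathcal E$.

iii) The expertise levels have a common limit if and only if there is no echo chamber. In that case $(M(t),\mathbf y(t))\to(A,\alpha\mathbf 1)$.

Theorem 7 of [2] is the case $\mathcal S=\emptyset$, $A=\mathbf 1\mathbf 1^\top/N$ of part iii).

**Example 1.** Let $N=3$ and $\mathbf y(0)=(1,\frac12,\frac12)$. Agents 1 and 2 are stubborn, with $m_{11}=m_{22}=1$. Agent 3 is non-stubborn and has full information. Then

$$\mathcal E=\{(1,\tfrac12,z):\ \tfrac56\le z\le1\}.$$

For any such $z$, take $\ell_3=\lambda_3=1$ and the prejudice $(2z-1,\,2-2z,\,0)$. Then $y_3(1)=z$ and $p_3(1)=\frac58+\frac z4\le z$. Afterwards $p_3(t)=f_3(1,\frac12,z)\le z$, so $\bar y_3=z$. A prejudice that is forgotten after one step thus determines the final expertise.

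## IV. Asymptotic Behavior when There Is No Echo Chamber

In this section we estimate the error $\mathbf e(t)=\alpha\mathbf 1-\mathbf y(t)$.

**Assumption 2** [*No echo chamber*]. Every agent starts a chain ending at an expert.

The Markov chain with transition matrix $A$ then hits $\mathcal K$ in finite mean time. Let $H$ be the largest such mean over all starting states. Put $\ell=\min_i\ell_i$ and $\lambda=\min_{i\in\mathcal O}\lambda_i$, with $\lambda=1$ if $\mathcal O=\emptyset$. Our first bound is uniform in the initial levels of the non-experts and in the prejudices of the non-stubborn agents.

**Proposition 7.** Under Assumptions 1 and 2,

$$\|\mathbf e(t)\|\le\alpha\,2^{-\lfloor t/T\rfloor},\qquad T=\lceil 2(H+1)(\ell^{-1}+\lambda^{-1})\rceil.$$

*Proof.* Let $\mathbf g(t)=\alpha\mathbf 1-\mathbf p(t)$. Set $\lambda_i'=\lambda_i$ on $\mathcal O$ and $\lambda'_i=1$ on $\mathcal S$. From (2), Lemma 1 and $f(\mathbf x)\ge A\mathbf x$ we get

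$$e_i(t+1)\le(1-\ell_i)e_i(t)+\ell_ig_i(t),$$
$$g_i(t+1)\le(1-\lambda'_i)g_i(t)+\lambda_i'(A\mathbf e(t))_i.$$

Consider a Markov chain with two states $i,i'$ for each agent. It moves from $i$ to $i'$ with probability $\ell_i$, moves from $i'$ to $j$ with probability $\lambda'_ia_{ij}$, and otherwise stays put. Stop it when it is at an unprimed state in $\mathcal K$.

We have $\mathbf e(0),\mathbf g(0)\le\alpha\mathbf 1$ and $\mathbf e_{\mathcal K}(t)=0$. By induction, $e_i(t)$ and $g_i(t)$ are at most $\alpha$ times the probability of not having stopped by time $t$, starting from $i$ and $i'$ respectively.

Each transition governed by $A$ takes mean time at most $\ell^{-1}+\lambda^{-1}$. So the mean stopping time is at most $T/2$ from every state. By Markov's inequality and the Markov property, each block of $T$ steps multiplies the probability of not having stopped by at most $1/2$. $\square$

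To find the exact rate, let $\mathcal U=\{i:e_i(t)>0\text{ for all }t\}$. The other agents reach $\alpha$ in finite time. If all $\ell_i<1$, then $\mathcal U=\mathcal V\setminus\mathcal K$, because $e_i(t+1)\ge(1-\ell_i)e_i(t)$. Let $B$ be the principal submatrix of $I-L+LA$ indexed by $\mathcal U$.

**Proposition 8.** Under Assumptions 1 and 2, if $\mathcal U\ne\emptyset$, there are $t_0$ and $c,C>0$ such that

$$c\,B^{t-t_0}\mathbf 1\le\mathbf e_{\mathcal U}(t)\le C\,B^{t-t_0}\mathbf 1,\qquad t\ge t_0.$$

In particular, $\|\mathbf e(t)\|^{1/t}\to\rho(B)$.

*Proof.* Let $B(t)$ be the principal submatrix of $I-L+LM(t)$ indexed by $\mathcal U$. By Theorem 6, $M(t)\to A$ exponentially, and $m_{ij}(t)=0$ whenever $a_{ij}=0$. Hence there are $t_0$ and a summable sequence $\varepsilon_t\in[0,1)$ such that, for $t\ge t_0$, $\mathbf e(t)$ vanishes outside $\mathcal U$ and

$$(1-\varepsilon_t)B\le B(t)\le(1+\varepsilon_t)B,\qquad \mathbf e_{\mathcal U}(t+1)=\min\{\mathbf e_{\mathcal U}(t),B(t)\mathbf e_{\mathcal U}(t)\}.\tag{7}$$

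The upper bound follows with $C=\prod_{t\ge t_0}(1+\varepsilon_t)$.

Since $B\mathbf 1\le\mathbf 1$, the vectors $B^n\mathbf 1$ are nonincreasing in $n$. So if $\mathbf e_{\mathcal U}(t)\ge c_tB^{t-t_0}\mathbf 1$, both terms of the minimum in (7) are at least $(1-\varepsilon_t)c_tB^{t+1-t_0}\mathbf 1$. The lower bound follows with $c=\min_{i\in\mathcal U}e_i(t_0)\prod_{t\ge t_0}(1-\varepsilon_t)>0$. The last claim is Gelfand's formula [5]. $\square$

In the setting of [2, Theorem 7] the leading term can be identified.

**Theorem 9.** Let Assumption 1 hold, with full information, no stubborn agent and $\mathcal U\neq\emptyset$. Let $\gamma$ be the unique solution in $(0,\min_{i\in\mathcal U}\ell_i)$ of

$$\sum_{i\in\mathcal U}\frac{\ell_i}{\ell_i-\gamma}=N.$$

Then there is $\chi>0$ such that, for every $i\in\mathcal U$,

$$\alpha-y_i(t)=(\chi+o(1))\,\frac{\ell_i}{\ell_i-\gamma}\,(1-\gamma)^t.$$

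*Proof.* On the given interval the sum increases strictly from $|\mathcal U|<N$ to infinity, so $\gamma$ is well defined. Put $r_i=\ell_i/(\ell_i-\gamma)$. Then

$$(B\mathbf r)_i=(1-\ell_i)r_i+\ell_i=(1-\gamma)r_i.$$

The matrix $P=B/(1-\gamma)$ has positive entries. By Perron's theorem [5], $P^n\to\mathbf r\boldsymbol\phi^\top$ for a positive vector $\boldsymbol\phi$ with $\boldsymbol\phi^\top P=\boldsymbol\phi^\top$.

By Proposition 8, the entries of $\mathbf x(t)=\mathbf e_{\mathcal U}(t)/(1-\gamma)^t$ are bounded above and away from zero. Set $\boldsymbol\xi(t)=\mathbf x(t+1)-P\mathbf x(t)$. By (7), $\boldsymbol\xi(t)\le\varepsilon_tP\mathbf x(t)$, so the positive parts of its entries are summable. The partial sums of $\boldsymbol\phi^\top\boldsymbol\xi(t)$ telescope and are bounded, so the negative parts are summable as well.

Dominated convergence in

$$\mathbf x(t)=P^{t-t_0}\mathbf x(t_0)+\sum_{\tau=t_0}^{t-1}P^{t-1-\tau}\boldsymbol\xi(\tau)$$

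now gives $\mathbf x(t)\to\chi\mathbf r$. The lower bound on $\mathbf x(t)$ gives $\chi>0$. $\square$

In particular, if all $\ell_i<1$, this rate depends neither on the prejudices nor on the perception coefficients. If $\ell_i\equiv\ell<1$, then $\gamma=\ell|\mathcal K|/N$.

## V. Equilibria when the Non-Stubborn Agents Have Full Information

We allow echo chambers again, and first eliminate the stubborn coordinates from $\mathcal E$. For $\mathbf y_{\mathcal O}(0)\le\mathbf z\le\alpha\mathbf 1$, let $\mathbf v(\mathbf z)$ be the least vector $\mathbf v$ such that

$$\mathbf v_{\mathcal O}=\mathbf z,\qquad v_i\ge\max\{y_i(0),(A\mathbf v)_i\}\quad(i\in\mathcal S).\tag{8}$$

To see that it exists, keep $\mathbf x_{\mathcal O}(t)=\mathbf z$ and iterate

$$x_i(0)=y_i(0),\qquad x_i(t+1)=\max\{x_i(t),(A\mathbf x(t))_i\}\quad(i\in\mathcal S).\tag{9}$$

The iterates are bounded by $\alpha\mathbf 1$, increase to a solution of (8), and stay below every solution. Thus $\mathbf v(\mathbf z)$ also solves the linear program that minimizes $\mathbf 1^\top\mathbf v$ subject to (8). This is the classical least superharmonic majorant of optimal stopping theory [4].

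**Proposition 10.** For any $A$, each $\mathbf w\in\mathcal E$ satisfies $\mathbf w=\mathbf v(\mathbf w_{\mathcal O})$. Under full information, with $\mu(\mathbf x)=\sum_jx_j^2/\sum_jx_j$,

$$\mathcal E=\{\mathbf v(\mathbf z):\ \mathbf y_{\mathcal O}(0)\le\mathbf z\le\alpha\mathbf 1,\ \ \mathbf z\ge\mu(\mathbf v(\mathbf z))\mathbf 1\}.$$

*Proof.* Any $\mathbf w\in\mathcal E$ solves (8) with $\mathbf z=\mathbf w_{\mathcal O}$. It is the least solution by Lemma 14, applied with $\mathcal F=\mathcal S$ and $Q=A$. Under full information $f_i=\mu$ for $i\in\mathcal O$, which gives one inclusion.

Conversely, the initial vector of (9) is traceable, because each non-stubborn agent observes an expert. By Lemma 12, $\mathbf v(\mathbf z)$ is traceable. The constraints (8) and $\mathbf z\ge\mu(\mathbf v(\mathbf z))\mathbf 1$ give $f(\mathbf v(\mathbf z))\le\mathbf v(\mathbf z)$. $\square$

When everybody is stubborn, $\bar{\mathbf y}$ is therefore the least $\mathbf v\ge\mathbf y(0)$ with $M(0)\mathbf v\le\mathbf v$. This replaces the bounds of [2, Proposition 9] by an exact value.

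Call an agent *trapped* if it starts a chain that consists only of stubborn non-experts and ends in an echo chamber. Trapped agents are stubborn, so the bound below remains valid if $s$ counts all the stubborn agents.

**Theorem 11.** Let Assumption 1 hold, with full information, $k$ experts and $s$ trapped agents. Every agent that is not trapped, and in particular every non-stubborn agent, satisfies

$$\bar y_i\ \ge\ c^*:=\frac{2\alpha}{1+\sqrt{1+s/k}}.$$

For all $k\ge1$, $s\ge0$ and $N>k+s$, there is a team in which equality holds for $N-k-s$ non-stubborn agents.

*Proof.* Write $\mathbf w=\bar{\mathbf y}$ and $\mu=\mu(\mathbf w)$. We have $w_i\ge\mu$ on $\mathcal O\cup\mathcal K$. Let $\mathcal D$ be the set of stubborn non-experts that are not trapped. Its members observe no trapped agent.

Suppose that $w_i<\mu$ for some $i\in\mathcal D$. Since $w_j\ge(A\mathbf w)_j$ on $\mathcal D$, the minimizers of $\mathbf w$ in $\mathcal D$ observe only one another. They form an echo chamber and are therefore trapped, a contradiction. So $w_i\ge\mu$ for every agent that is not trapped.

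Since $r(r-\mu)\ge-\mu^2/4$ for all real $r$,

$$0=\sum_jw_j(w_j-\mu)\ \ge\ k\alpha(\alpha-\mu)-\frac{s\mu^2}{4}.$$

The right-hand side is strictly decreasing in $\mu>0$ and vanishes at $c^*$. Hence $\mu\ge c^*$.

For equality, take $M(0)=I$ and three groups:

- $k$ non-stubborn experts;
- $s$ stubborn agents at level $c^*/2$;
- $N-k-s$ non-stubborn agents at positive levels below $c^*$.

The levels of the first two groups never change, and the second group is the set of trapped agents. Let $\mathbf b$ take the values $\alpha$, $c^*/2$, $c^*$ on the three groups. For every $t$,

$$\sum_jy_j(t)(b_j-c^*)=k\alpha(\alpha-c^*)-s(c^*)^2/4=0.$$

By (1), $(M(t)\mathbf b)_i=c^*$ for every $t$ and every $i$ in the third group. Induction gives $\mathbf y(t)\le\mathbf b$, so $\bar y_i=c^*$ on that group. $\square$

## VI. Conclusions

With any set of stubborn agents and any fixed observation graph, the cooperative learning model converges exponentially. Echo chambers are the only obstacle to everybody reaching the best initial level. When they are present, the outcome can depend on prejudices that have since been forgotten, and $\mathcal E$ is the closure of the set of possible outcomes. Under full information, the fraction of the best level guaranteed to non-stubborn agents is about $2\sqrt{k/s}$ for large $s/k$, whatever the size of the team.

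When $\mathcal E$ has more than one point, we have no closed formula for the point selected by given parameters. Uniform rates in the presence of echo chambers and time-varying observation graphs also remain to be studied.

## Appendix: Technical Lemmas

**Lemma 12.** Let $\mathbf x(t)$ be a nondecreasing sequence with $\mathbf x(0)$ traceable. Suppose that

$$x_i(t+1)\le\begin{cases}\max\{x_i(t),(A\mathbf x(t))_i\},&i\in\mathcal S,\\ \max\{x_i(t),\hat x_i(t)\},&i\in\mathcal O.\end{cases}$$

Then $\mathbf x(t)$ converges to a traceable vector.

*Proof.* The sequence is bounded by $\alpha\mathbf 1$, so it has a limit $\mathbf w$. For $i\in\mathcal S$, induction gives $x_i(t)\le\max\{y_i(0),(A\mathbf w)_i\}$, which proves (C1).

For (C2), fix $i$ and consider the agents reached from $i$ by chains along which $\mathbf w$ is nondecreasing. Let $c$ be the largest value of $\mathbf w$ among them, and let $\mathcal C$ be the set of those attaining it. Then

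$$j\in\mathcal C,\quad h\in\mathcal N_j,\quad w_h\ge c\quad\Longrightarrow\quad h\in\mathcal C.\tag{10}$$

Suppose that $x_j(0)<c$ for all $j\in\mathcal C$. By (10), some $c'<c$ bounds both these numbers and the values $w_h$ of all agents $h\notin\mathcal C$ observed from $\mathcal C$. Induction gives $x_j(t)\le c'$ on $\mathcal C$, contradicting $w_j=c$.

Hence $x_j(0)=c$ for some $j\in\mathcal C$. Follow from $j$ the chain that (C2) provides for $\mathbf x(0)$. Every agent $h$ on it has $w_h\ge x_h(0)\ge c$, so the chain stays in $\mathcal C$ by (10). Its last agent $h$ satisfies $c=w_h\ge y_h(0)=x_h(0)\ge c$. Thus $w_h=y_h(0)$, which proves (C2). $\square$

**Lemma 13.** Let $i\in\mathcal O$, and let $\mathbf w$ be a positive vector that is not constant on $\mathcal N_i$.

i) There is $\theta\in(0,1)$ such that $f_i(\mathbf w)-f_i(\mathbf x)\le\theta\|\mathbf w-\mathbf x\|$ for all $\mathbf x\le\mathbf w$ sufficiently close to $\mathbf w$.

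ii) If $\delta>0$ and $\mathbf w\le\mathbf x\le\mathbf w+\delta\mathbf 1$, then $f_i(\mathbf x)<f_i(\mathbf w)+\delta$.

*Proof.* At a positive vector $\mathbf x$,

$$\frac{\partial f_i}{\partial x_j}=\frac{a_{ij}\,(2x_j-f_i(\mathbf x))}{(A\mathbf x)_i}.$$

We have $(2x_j-f_i(\mathbf x))^+\le x_j^2/f_i(\mathbf x)$, with equality only if $x_j=f_i(\mathbf x)$. Therefore

$$\sum_j\Big(\frac{\partial f_i}{\partial x_j}\Big)^+\le\frac{\sum_ja_{ij}x_j^2}{f_i(\mathbf x)\,(A\mathbf x)_i}=1,$$

and the inequality is strict at $\mathbf x=\mathbf w$. By continuity, the left-hand side is at most some $\theta<1$ near $\mathbf w$. Both claims follow by integrating along the segment from the smaller vector to the larger one. $\square$

**Lemma 14.** Let $\mathbf w$ be traceable, $\mathcal F\subseteq\mathcal V$, and $Q$ row stochastic. Suppose that each $i\in\mathcal F$ satisfies $w_i\le\max\{y_i(0),(Q\mathbf w)_i\}$ and has $q_{ij}>0$ for all $j\in\mathcal N_i$ with $w_j\ge w_i$. If

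$$\mathbf v\ge\mathbf y(0),\qquad v_i\ge(Q\mathbf v)_i\ \ (i\in\mathcal F),\qquad v_i\ge w_i\ \ (i\notin\mathcal F),$$

then $\mathbf v\ge\mathbf w$.

*Proof.* Suppose that $\mathbf d=\mathbf w-\mathbf v$ has a positive maximum. Any maximizer $i$ lies in $\mathcal F$ and has $w_i>y_i(0)$, so $d_i\le(Q\mathbf d)_i$. Hence every $j$ with $q_{ij}>0$ is a maximizer too.

The chain that (C2) provides from a maximizer therefore consists of maximizers. Its last agent $j$ has $d_j=y_j(0)-v_j\le0$, a contradiction. $\square$
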